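# Four Point Conditions for the Symmetric TSP: The Relaxed Kalmanson Case in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deineko, Klinz and Woeginger classified the cases of the symmetric travelling salesman problem (TSP) that are defined by four-point conditions. The most expensive polynomial case in their classification is that of relaxed Kalmanson matrices, which they solve in $O(n^4)$ time. We solve it deterministically in $O(n^2\log^2 n)$ time, which is nearly linear in the size of the matrix. We also determine the complexity of the four cases for which they list a quadratic bound. One of them can be solved in linear time. The other three require $\Omega(n^2)$ matrix entries to be read, which answers one of their questions.

## 1 Introduction.

An instance of the symmetric TSP is a symmetric $n\times n$ matrix $C=(c_{ij})$ of real distances between the cities $1,\dots,n$. A *tour* $\tau$ is a Hamiltonian cycle on these cities, and its *length* $c(\tau)$ is the sum of the distances along its edges. Finding a shortest tour is NP-hard, and much work has gone into classes of matrices on which it becomes tractable; see the survey [6].

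Several classical classes are defined by comparing the three perfect matchings on four cities. For $i<j<k<l$ put
$$\mathcal A=c_{ij}+c_{kl},\qquad \mathcal B=c_{ik}+c_{jl},\qquad \mathcal C=c_{il}+c_{jk}.$$
A *four-point condition* is an inequality between two of these sums that is imposed on all such quadruples. For Supnick matrices ($\mathcal A\le\mathcal B\le\mathcal C$) and Kalmanson matrices ($\mathcal A\le\mathcal B$, $\mathcal B\ge\mathcal C$) a fixed tour is optimal [18, 14]. For Demidenko matrices ($\mathcal A\le\mathcal B$) and Van der Veen matrices ($\mathcal A\le\mathcal C$) some optimal tour is *pyramidal*, that is, it consists of two monotone paths between $1$ and $n$. This gives $O(n^2)$ algorithms [12, 19].

Deineko, Klinz and Woeginger [10] examined all four-point conditions and all pairs of them. The one case they left open, $\mathcal B\le\mathcal C$, turned out to be NP-hard [11], and the complete classification appears in [9]. Their principal new solvable case is $\mathcal B\ge\mathcal C$, the class of *relaxed Kalmanson matrices* (RK-matrices). They show that some optimal tour has a recursive structure, called the $\mathcal N$-structure, and they find the best such tour in $O(n^4)$ time. We know of no better published bound.

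Our main result lowers this bound to $O(n^2\log^2n)$. Matrix searching [1] alone cannot achieve this, because the recursions of [10] have $\Theta(n^3)$ states. We split the problem into $n$ shortest path problems, in each of which a state is a pair of indices. We then show that only $O(n)$ of the $\Theta(n^2)$ states of each problem are needed, and that they can be found without inspecting the others.

Several ingredients have predecessors. The decomposition of a matrix into interval terms is familiar for Kalmanson matrices [2, 7]. That optimal values of an interval recursion may inherit a quadrangle inequality goes back to Yao [20]. For recursions whose state is a single index, fast algorithms under our form of the quadrangle inequality are due to Galil and Giancarlo [13] and to Klawe and Kleitman [15]; our list of states extends the candidate stack of [13]. The way we monitor this list is in the spirit of kinetic certificates [3] and threshold monitoring [8].

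**Outline.** Section 2 states the results and proves the lower bound. Section 3 describes tours by their profiles. Section 4 treats the case $\mathcal B=\mathcal C$, and Section 5 contains the algorithm for RK-matrices.

**Notation.** We assume $n\ge3$ and put $c_{ii}=0$. For $1\le g\le n-1$, the *gap* $g$ is the position between the cities $g$ and $g+1$. There are also two outer gaps, $0$ and $n$. An edge $\{i,j\}$ with $i<j$ *covers* the gaps $i,\dots,j-1$. Matrices are assumed to satisfy the stated conditions in the given numbering. Reading an entry takes constant time, and so does adding, subtracting or comparing two numbers.

## 2 Four-point conditions: running times.

Five of the polynomial cases in [10, Table 1] are listed there with a superlinear bound. The following theorem covers all five.

**Theorem 2.1.** *Let $C$ be a symmetric $n\times n$ matrix.*

*(a) If $C$ satisfies $\mathcal B\ge\mathcal C$, then an optimal tour can be found deterministically in $O(n^2\log^2n)$ time and $O(n^2)$ space. Within the same bounds one obtains, for all $i<j$, the length of a shortest Hamiltonian path from $i$ to $j$ on the cities $i,\dots,j$.*

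*(b) If $C$ satisfies $\mathcal B=\mathcal C$, then an optimal tour can be found deterministically in $O(n)$ time.*

*(c) Every algorithm that finds an optimal tour with probability at least $2/3$ on all matrices satisfying both $\mathcal A\le\mathcal B$ and $\mathcal A\le\mathcal C$ reads $\Omega(n^2)$ entries in the worst case.*

| Conditions | Bound in [10] | This paper |
|---|---|---|
| $\mathcal A\le\mathcal B$ | $O(n^2)$ | $\Theta(n^2)$ |
| $\mathcal A\le\mathcal C$ | $O(n^2)$ | $\Theta(n^2)$ |
| $\mathcal A\le\mathcal B$, $\mathcal A\le\mathcal C$ | $O(n^2)$ | $\Theta(n^2)$ |
| $\mathcal B\le\mathcal C$, $\mathcal B\ge\mathcal C$ | $O(n^2)$ | $\Theta(n)$ |
| $\mathcal B\ge\mathcal C$ | $O(n^4)$ | $O(n^2\log^2n)$ |

Table 1: Time needed to output an optimal tour.

A shortest pyramidal tour can be found in subquadratic time for Monge matrices [17] and for points in the plane [5]. It is asked in [10, Section 2.1] whether the conditions $\mathcal A\le\mathcal B$, $\mathcal A\le\mathcal C$ permit a subquadratic algorithm. The next proposition shows that they do not, and proves Theorem 2.1(c).

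**Proposition 2.1.** *Suppose that an algorithm returns an optimal tour with probability at least $q$ on every matrix with $\mathcal A\le\mathcal B$ and $\mathcal A\le\mathcal C$. Then on the matrix $C^0=(2|i-j|)$ it reads at least $q\binom n2-n$ entries in expectation.*

*Proof.* In $C^0$ we have $\mathcal B-\mathcal A=\mathcal C-\mathcal A=4(k-j)\ge4$. Hence both conditions also hold in the matrix $C^f$ obtained by shortening one edge $f$ by $1$. In $C^0$ every tour has length at least $4(n-1)$, with equality for pyramidal tours. Every edge lies on a pyramidal tour, so every optimal tour for $C^f$ contains $f$.

Run the algorithm on $C^0$ and on $C^f$ with the same random choices. The two runs coincide until the length of $f$ is read. Therefore, with probability at least $q$, the run on $C^0$ reads the length of $f$ or returns a tour containing $f$. The claim follows by summing over all $f$. ∎

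## 3 Profiles of Tours.

The tours constructed in this section are the tours with the $\mathcal N$-structure of [10], written in different coordinates. That one of them is optimal for an RK-matrix is due to [10]. We give a separate proof, since we need the coordinates later.

Let $0\le x<y\le n$. A *profile on $(x,y)$* is a function $h:\{0,\dots,n\}\to\mathbb Z$ such that consecutive values differ by at most $1$, $h(g)\ge0$ for $x<g<y$, and $h(g)=-1$ for all other $g$. For $x<g<y$ define
$$\lambda(g)=\max\{s<g: h(s)\le h(g)\},\qquad \rho(g)=\min\{s>g:h(s)\le h(g)\}.$$
Let $P(h)$ consist of the edges $\{\lambda(g)+1,\rho(g)\}$ for $x<g<y$. With the notation
$$d(u,v)=c_{u+1,v}\qquad(0\le u,\ u+2\le v\le n),$$
the total length of these edges is
$$F(h)=\sum_{x<g<y}d(\lambda(g),\rho(g)).$$
Let $e(x,y)$ be the minimum of $F(h)$ over all profiles on $(x,y)$. In particular, $e(x,x+1)=0$.

**Proposition 3.1.** *For every profile $h$ on $(x,y)$, the edges $P(h)$ form a Hamiltonian path from $x+1$ to $y$ on the cities $x+1,\dots,y$. For $y\ge x+2$,*
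$$e(x,y)=\min\sum_{i=1}^{k-1}\bigl(d(z_{i-1},z_{i+1})+e(z_i,z_{i+1})\bigr),\tag{1}$$
*where the minimum is over all sequences $x=z_0<z_1<\dots<z_k=y$ with $z_1=x+1$ and $z_{k-1}=y-1$.*

*Proof.* We use induction on $y-x$, the case $y=x+1$ being trivial. Let $z_1<\dots<z_{k-1}$ be the zeros of $h$, and put $z_0=x$ and $z_k=y$. Then $z_1=x+1$ and $z_{k-1}=y-1$. For $0\le i<k$, let $h_i$ equal $h-1$ strictly between $z_i$ and $z_{i+1}$, and $-1$ elsewhere. This is a profile on $(z_i,z_{i+1})$. Conversely, every such sequence, with any choice of profiles $h_i$, arises from a profile $h$.

For $z_i<g<z_{i+1}$, the values $\lambda(g)$ and $\rho(g)$ are the same for $h$ and $h_i$. For $0<i<k$ we have $\lambda(z_i)=z_{i-1}$ and $\rho(z_i)=z_{i+1}$. This gives (1).

By induction, $P(h_i)$ is a Hamiltonian path between the first and the last city of the block $K_i=\{z_i+1,\dots,z_{i+1}\}$. The edge belonging to $z_i$ joins the first city of $K_{i-1}$ to the last city of $K_i$. Since $K_0=\{x+1\}$ and $K_{k-1}=\{y\}$, these pieces form the required path. ∎

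For a profile $h$ on $(0,n)$, let $\tau_h$ be the tour formed by $P(h)$ and the edge $\{1,n\}$. It can be built from $h$ in $O(n)$ time, since $\lambda$ and $\rho$ are found by two scans with a stack.

For any tour $\tau$ and gaps $g\le g'$, let $M_\tau(g,g')$ be the number of edges of $\tau$ that cover both $g$ and $g'$. The number $M_\tau(g,g)$ is even, is positive for $0<g<n$, and changes by at most $2$ from one gap to the next. Hence $h(g)=M_\tau(g,g)/2-1$ is a profile on $(0,n)$. We call it the *profile of $\tau$*.

**Proposition 3.2.** *Let $\tau$ be a tour with profile $h$. If $C$ is an RK-matrix, then $c(\tau)\ge c(\tau_h)$. If $C$ satisfies $\mathcal B=\mathcal C$, then $c(\tau)$ is an affine function of $h$, whose coefficients can be computed in $O(n)$ time. Moreover, every profile $h$ on $(0,n)$ is the profile of $\tau_h$.*

*Proof.* For $1\le g<g'\le n-1$ put
$$\delta(g,g')=c_{g,g'}+c_{g+1,g'+1}-c_{g,g'+1}-c_{g+1,g'}.$$
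For $g'\ge g+2$ this is $\mathcal B-\mathcal C$ for the cities $g,g+1,g',g'+1$. For $i\le j$ we have
$$c_{ij}=\sum_{i\le g<j}c_{g,g+1}-\sum_{i\le g<g'<j}\delta(g,g').$$
Indeed, the two sides agree for $j\le i+1$, and for $j\ge i+2$ both satisfy the recursion
$$f(i,j)=f(i,j-1)+f(i+1,j)-f(i+1,j-1)-\delta(i,j-1).$$
Summing over the edges of $\tau$ gives
$$c(\tau)=\sum_{g}c_{g,g+1}M_\tau(g,g)-\sum_{g<g'}\delta(g,g')M_\tau(g,g').\tag{2}$$

Let $1\le s<t\le n-1$. The number of edges of $\tau$ with exactly one end in $\{s+1,\dots,t\}$ is $M_\tau(s,s)+M_\tau(t,t)-2M_\tau(s,t)$. This number is at least $2$, and it equals $2$ if $t=s+1$. Thus $M_\tau(s,t)\le h(s)+h(t)+1$. Consequently, for $g<g'$,
$$M_\tau(g,g')\le1+\min_{g\le s<t\le g'}\bigl(h(s)+h(t)\bigr),\quad\text{with equality if }g'=g+1.\tag{3}$$

Now let $h$ be any profile on $(0,n)$. Fix $I=\{g,\dots,g'\}\subseteq\{1,\dots,n-1\}$, and let $\mu$ be the minimum of $h$ on $I$. The edge of $P(h)$ belonging to a gap $s$ covers all of $I$ if and only if $s$ is the unique minimizer of $h$ on the smallest interval containing $I$ and $s$. To the left of $I$ there is exactly one such $s$ of each height $0,\dots,\mu-1$, and there are no others. The same holds to the right of $I$. Inside $I$ there is one such $s$ if $\mu$ is attained only once on $I$, and none otherwise. Counting also the edge $\{1,n\}$, we obtain
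$$M_{\tau_h}(g,g')=\begin{cases}2\mu+2&\text{if $\mu$ is attained once on $I$,}\\2\mu+1&\text{otherwise.}\end{cases}$$
For $g=g'$ this says that $\tau_h$ has profile $h$. For $g<g'$ it says that $\tau_h$ attains equality in (3), because a unique minimizer has a neighbor in $I$ of height $\mu+1$.

In (2), the first sum and the terms with $g'=g+1$ are affine functions of the profile. In all remaining terms, $\delta(g,g')\ge0$ if $\mathcal B\ge\mathcal C$, and $\delta(g,g')=0$ if $\mathcal B=\mathcal C$. The assertions follow. ∎

**Corollary 3.1.** *For an RK-matrix, an optimal tour has length $e(0,n)+c_{1n}$. For $i<j$, a shortest Hamiltonian path from $i$ to $j$ on the cities $i,\dots,j$ has length $e(i-1,j)$.*

*Proof.* The first claim follows from Proposition 3.2. The second is trivial for $j=i+1$. For $j\ge i+2$, Proposition 3.1 provides a path of length $e(i-1,j)$. A shorter path, closed by the edge $\{i,j\}$, would contradict the first claim for the submatrix on $i,\dots,j$, which is again an RK-matrix. ∎

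## 4 The Lawler Case in Linear Time.

The case $\mathcal B=\mathcal C$ is identified in [10] as a special case of Lawler's problem [16], in which the length of a tour depends only on its peaks and valleys. We reduce it to a problem on heaps, for which we use the following result.

> **Heap evaluation** (see Berendsohn, Gorbachev and Kozma [4]). Given a sequence of $m$ insert and delete-min operations on an initially empty heap, the unordered set of elements remaining at the end can be computed by a deterministic comparison-based algorithm in $O(m)$ time.

*Proof of Theorem 2.1(b).* By Proposition 3.2 it suffices to minimize a known linear function $\sum_{g=2}^{n-1}u_gh(g)$ over all profiles on $(0,n)$, and then to output $\tau_h$.

For $2\le v\le n-1$ put $m_v=h(v)-h(v-1)+1$ and $\alpha_v=u_v+\dots+u_{n-1}$. Up to an additive constant, the objective is $\sum_v\alpha_vm_v$. The constraints are $m_v\in\{0,1,2\}$ and $m_2+\dots+m_v\ge v-1$, with equality for $v=n-1$.

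Give each such city $v$ two tokens of weight $\alpha_v$, and read $m_v$ as the number of its tokens that are chosen. A set of tokens is feasible exactly when it can be listed as $t_2,\dots,t_{n-1}$ with each $t_v$ belonging to a city at most $v$.

For $v=2,\dots,n-1$, insert the two tokens of $v$ into a heap and then delete a minimum, breaking ties by a fixed order. The deleted tokens form a feasible list. To see that it is optimal, take an optimal list that agrees with it before position $v$. Its token $t_v$ is in the heap at step $v$, so the token $t$ deleted at that step is no heavier. If $t$ occurs later in the optimal list, exchange it with $t_v$. Otherwise replace $t_v$ by $t$. The list stays feasible and optimal, and now agrees in position $v$ too.

Only the set of deleted tokens is needed, and heap evaluation yields it in $O(n)$ time. ∎

## 5 Relaxed Kalmanson Matrices in Nearly Quadratic Time.

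**5.1 A quadrangle inequality.** We say that an array $f$ satisfies (Q) if
$$f(x,y)+f(x',y')\ge f(x,y')+f(x',y)\tag{Q}$$
whenever $x\le x'$, $y\le y'$ and all four terms are defined.

**Proposition 5.1.** *For an RK-matrix, both $d$ and $e$ satisfy (Q).*

*Proof.* We may assume $x<x'$ and $y<y'$. For $d$, the inequality is $\mathcal B\ge\mathcal C$ for the cities $x+1<x'+1<y<y'$.

To treat $e$, consider sets $Z$ of gaps that contain $0,1,n-1,n$. Write $z^-$ and $z^+$ for the predecessor and the successor of $z$ in $Z$, and define
$$\psi(Z)=\sum_{z\in Z\setminus\{0,n\}}\bigl(d(z^-,z^+)-d(z-1,z+1)\bigr).$$
We claim that $\psi$ is submodular. Let $z\notin Z$, and let $u'<u<z<v<v'$ be the two nearest elements of $Z$ on each side. Then
$$\psi(Z\cup\{z\})-\psi(Z)=d(u',z)+d(u,v)+d(z,v')-d(u',v)-d(u,v')-d(z-1,z+1).$$
When $Z$ is enlarged, $u'$ and $u$ can only move right, and $v$ and $v'$ can only move left. First move $u'$ and $u$. The terms containing them are $d(u',z)-d(u',v)$ and $d(u,v)-d(u,v')$, and by (Q) neither increases. Then move $v$ and $v'$. The terms containing them are $d(u,v)-d(u',v)$ and $d(z,v')-d(u,v')$, and again neither increases. This proves the claim.

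For a profile $h$ on $(x,y)$ and an integer $\ell\ge0$, let $Z_\ell(h)=\{g:h(g)\le\ell\}$. This set contains $0,1,n-1,n$. An inner gap $g$ with $h(g)<\ell$ has both neighbors in $Z_\ell(h)$, so it contributes nothing to $\psi(Z_\ell(h))$. A gap with $h(g)=\ell$ contributes $d(\lambda(g),\rho(g))-d(g-1,g+1)$. Hence
$$F(h)=\sum_{g:\,h(g)\ge0}d(g-1,g+1)+\sum_{\ell\ge0}\psi(Z_\ell(h)).\tag{4}$$

Let $x<x'<y<y'$, and let $h$ and $h'$ be optimal profiles on $(x,y)$ and $(x',y')$. Then $\max(h,h')$ is a profile on $(x,y')$, with level sets $Z_\ell(h)\cap Z_\ell(h')$. Likewise $\min(h,h')$ is a profile on $(x',y)$, with level sets $Z_\ell(h)\cup Z_\ell(h')$. Passing from $h,h'$ to these two profiles preserves the total of the first sums in (4). By submodularity,
$$e(x,y)+e(x',y')\ge F(\max(h,h'))+F(\min(h,h'))\ge e(x,y')+e(x',y).\qquad∎$$

**5.2 Sequences and labels.** Fix $p$ with $0\le p\le n-2$. By a *sequence* we now mean integers $p=z_0<z_1<\dots<z_k\le n$ with $k\ge1$ and $z_1=p+1$. Its *weight* is the sum in (1). The next proposition is the core of the algorithm. It uses no property of $d$ and $e$ other than (Q).

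**Proposition 5.2.** *Let $d(x,z)$, for $p\le x$ and $x+2\le z\le n$, and $e(x,y)$, for $p<x<y\le n$, be arrays with constant-time access that satisfy (Q). In $O(n\log^2n)$ total time and $O(n)$ space one can compute, for every $t=p+1,\dots,n-1$, the minimum weight of a sequence ending in $t,t+1$, together with back pointers that describe such a sequence.*

The proof occupies the rest of this subsection and the next three. For $t=p+1$ there is only one sequence, so we consider $t\ge p+2$.

The *label* of a sequence is the triple $S=(a,b,\omega)$, where $a<b$ are its last two terms and $\omega$ is its weight. We write $a_S$ and $b_S$ when necessary. Appending $t>b$ gives the label
$$S\cdot t=\bigl(b,\ t,\ \omega+d(a,t)+e(b,t)\bigr).$$
For $b<y\le n$ and $b+2\le z\le n$ put
$$V_S(y,z)=\omega+d(a,y)+e(b,y)+d(b,z).$$
If $y<z$, then appending $y,z$ gives a sequence of weight $V_S(y,z)+e(y,z)$. It is convenient to allow $z\le y$ as well. For $b<t<y<z$ we have
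$$V_{S\cdot t}(y,z)=V_S(t,y)+e(t,y)+d(t,z).\tag{5}$$

We say that $S$ *beats* $S'$ at $(y,z)$ if $(V_S(y,z),b_S,a_S)$ is lexicographically smaller than $(V_{S'}(y,z),b_{S'},a_{S'})$. At each point this is a strict total order on the labels for which $V$ is defined there.

We write $S\prec S'$ if $a_S\le a_{S'}$ and $b_S\le b_{S'}$, and at least one of these inequalities is strict. In this case $S$ beats $S'$ exactly when $V_S\le V_{S'}$. Applying (Q) to each of the three variable terms of $V$ gives:

> **Monotonicity.** If $S\prec S'$, then $V_S(y,z)-V_{S'}(y,z)$ is nonincreasing in $y$ and in $z$. In particular, if $S$ beats $S'$ at some point, it does so at all coordinatewise larger points.

For $p+2\le t\le y<z\le n$, let the *winner* $W_t(y,z)$ be the label with $b<t$ that beats all other such labels at $(y,z)$. By (5), the labels $S\cdot t$ are ranked at $(y,z)$ according to the pairs $(V_S(t,y),b_S)$. Hence
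$$W_{t+1}(y,z)\in\{\,W_t(y,z),\ W_t(t,y)\cdot t\,\}\qquad(t<y<z).\tag{6}$$
The output required for $t$ is obtained by appending $t,t+1$ to a sequence with label $W_t(t,t+1)$.

**5.3 The algorithm.** We run phases $t=p+2,\dots,n-1$ and maintain a doubly linked list $L$ of labels, increasing with respect to $\prec$ from bottom to top. Initially $L$ contains only $(p,p+1,0)$. This label stays at the bottom throughout.

Each label $S$ in $L$ has a *deadline* $X(S)$, initially $n$. The label will not be needed at points $(y,z)$ with $y\ge X(S)$. Each label other than the bottom one also has a *horizon* $T(S)$ and a *key* $\kappa(S)$. These describe a rectangle of points on which $S$ beats its lower neighbor in $L$. In phase $t$ they are set by the following procedure.

**Refresh$(S)$.**

- If $X(S)\le t$, remove $S$ from $L$, and refresh its former upper neighbor if there is one.
- Otherwise set $T(S)=\lfloor(t+X(S)-1)/2\rfloor$. Let $\kappa(S)$ be the least $z\in\{b_S+2,\dots,n\}$ such that the lower neighbor of $S$ beats $S$ at $(T(S),z)$. If there is no such $z$, let $\kappa(S)=n+1$.

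By monotonicity, the key can be found by binary search.

**Phase $t$.**

1. While some label in $L$ has $T(S)<t$, refresh it.
2. Set $\mathcal U=\emptyset$ and repeat the following round.
   - Let $U$ be the top label of $L$, and add it to $\mathcal U$.
   - Let $S$ be a label with the smallest key, and let $\kappa$ be this key. If $L$ has only one label, let $\kappa=n+1$.
   - If $\kappa=n+1$, go to Step 3.
   - If $\kappa\ge t+2$ and $S$ beats $U\cdot t$ at $(\kappa-1,\kappa)$, go to Step 3.
   - Otherwise set $X(S):=T(S)$ and refresh $S$.
3. Output $\min_{U\in\mathcal U}V_U(t,t+1)+e(t,t+1)$, with a pointer to a minimizing $U$. Form the labels $U\cdot t$ for $U\in\mathcal U$, each with a pointer to $U$. Among those with the same first coordinate, keep only one of least weight. Put these labels on top of $L$ in increasing order, with deadline $n$ and horizon $t$.

The new labels receive their keys in Step 1 of the next phase. Removed labels stay in memory for the sake of the back pointers.

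Step 3 preserves the order of $L$. To see this, let $U^*$ be the top label in the last round. Every $R\in L$ and every $U\in\mathcal U$ satisfy $a_R<b_R\le b_{U^*}\le b_U<t$, so $R\prec U\cdot t$.

At the beginning of every round of Step 2, each label $R$ other than the bottom one satisfies $t\le T(R)<X(R)$, and its key refers to its current lower neighbor. Hence a round can remove only the selected label $S$, and only if $T(S)=t$.

**5.4 Running time.** We first show that at most $2n$ labels are ever added to $L$. The number added in phase $t$ is the number of distinct values $b_U$ with $U\in\mathcal U$. Each of these values other than $b_{U^*}$ exceeds $b_{U^*}$, so it has disappeared from the second coordinates in $L$ during this phase. It never returns, because labels added from then on have second coordinate at least $t$. There are fewer than $n$ phases and fewer than $n$ values that can disappear, which proves the bound.

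Next we count the calls of Refresh. Each removal causes at most one further call, so there are $O(n)$ calls of this kind. For the others, follow the integer $X(S)-t$ through the successive refreshes of a label $S$. It is at most $n$ and never increases, and $S$ is removed as soon as it is not positive.

Suppose that a refresh in phase $t_0$ set the horizon $T=\lfloor(t_0+X-1)/2\rfloor$. If the next refresh of $S$ is called directly by Step 1, then $t>T$, and the new value is
$$X-t\le X-T-1\le(X-t_0)/2.$$
If it is called directly by Step 2, the deadline has become $T$, and the new value is
$$T-t\le T-t_0\le(X-t_0)/2.$$
So Steps 1 and 2 call Refresh $O(\log n)$ times for each label.

Altogether there are $O(n\log n)$ refreshes, and therefore $O(n\log n)$ rounds. We keep the horizons and the keys in two binary heaps, so that a refresh or a round costs $O(\log n)$. The labels enter $\mathcal U$ in decreasing order, so Step 3 needs no sorting. The total time is $O(n\log^2n)$ and the space is $O(n)$.

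**5.5 Correctness.** We prove the following statement by induction on $t$.

> $(I_t)$ At the start of phase $t$, for all $t\le y<z\le n$, the winner $W_t(y,z)$ is in $L$ and has deadline greater than $y$.

For $t=p+2$ there is only one label with $b<t$, so the statement holds. Assume $(I_t)$. Step 1 removes only labels with deadline at most $t$, so the statement still holds when Step 2 begins.

*Claim 1. At the beginning of each round, $U$ beats every other label of $L$ at all points $(t,z)$ with $t<z<\kappa$.*

Let $R\in L$ be a label other than the bottom one. Since $b_R+2\le z<\kappa(R)$, it beats its lower neighbor at $(T(R),z)$. Since $t\le T(R)$, monotonicity shows that it does so at $(t,z)$ as well. The claim follows by transitivity.

*Claim 2. Throughout Step 2, every $W_t(t,z)$ lies in $L\cup\mathcal U$. In the last round it lies in $\mathcal U$ if $z<\kappa$.*

Suppose that $S=W_t(t,z)$ is removed in some round. Then $T(S)=t$. We must have $z<\kappa$, since otherwise the lower neighbor of $S$ would beat it at $(t,z)$. By Claim 1, $S=U\in\mathcal U$. This proves the first assertion, and the second follows from it and Claim 1.

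In the last round $\kappa\ge t+2$. Hence $W_t(t,t+1)\in\mathcal U$, and the output of phase $t$ is correct.

It remains to prove $(I_{t+1})$. Fix $t<y<z\le n$, and let $W=W_{t+1}(y,z)$. By (6) there are two cases.

*Case 1: $W=W_t(y,z)$.* When Step 2 begins, $W$ is in $L$ with deadline greater than $y$. It suffices to show that no round lowers this deadline to $y$ or less. Suppose that one does, so that $S=W$ and $T(S)\le y$ in that round.

If $z\ge\kappa$, then the lower neighbor of $S$ beats $S$ at $(T(S),\kappa)$, and hence at $(y,z)$.

If $z<\kappa$, then $\kappa\ge t+2$. Since the round did not go to Step 3, the label $U\cdot t$ beats $S$ at $(\kappa-1,\kappa)$. We have $S\prec U\cdot t$ and $(y,z)\le(\kappa-1,\kappa)$, so $U\cdot t$ beats $S$ at $(y,z)$ too.

Both conclusions contradict $S=W_{t+1}(y,z)$.

*Case 2: $W=R\cdot t$ with $R=W_t(t,y)$.* Suppose first that $R\in\mathcal U$. A winner has least weight among all labels with its first two coordinates. So Step 3 adds $W$ to $L$, with deadline $n>y$, as required.

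We show that $R\notin\mathcal U$ is impossible. Assume it, and let $U$, $S$ and $\kappa$ refer to the last round. By Claim 2, $R\in L$ and $y\ge\kappa$. In particular $\kappa\le n$, so the round ended because $S$ beats $U\cdot t$ at the point $\xi=(\kappa-1,\kappa)$. Apply Claim 1 at $(t,\kappa-1)$ and use (5). This gives
$$V_S(\xi)\le V_{U\cdot t}(\xi)\le V_{R'\cdot t}(\xi)\qquad\text{for every }R'\in L.\tag{7}$$

If $S=R$ or $S\prec R$, then $S\prec R\cdot t$. By (7), $S$ beats $R\cdot t$ at $\xi$, and hence at $(y,z)\ge\xi$.

Otherwise $R\prec S$. Since $(t,\kappa-1)\le\xi$, monotonicity and (5) give
$$V_R(\xi)-V_S(\xi)\le V_R(t,\kappa-1)-V_S(t,\kappa-1)=V_{R\cdot t}(\xi)-V_{S\cdot t}(\xi).$$
By (7) we also have $V_S(\xi)\le V_{S\cdot t}(\xi)$. Adding the two inequalities yields $V_R(\xi)\le V_{R\cdot t}(\xi)$. Since $R\prec R\cdot t$, the label $R$ beats $R\cdot t$ at $\xi$, and hence at $(y,z)$.

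In either situation $R\cdot t$ is not the winner, a contradiction. This proves $(I_{t+1})$ and completes the proof of Proposition 5.2. ∎

**5.6 Consequences.** We can now solve the TSP on RK-matrices.

*Proof of Theorem 2.1(a).* Put $e(x,x+1)=0$ for all $x$, and process $p=n-2,n-3,\dots,0$. When $p$ is processed, all values $e(x,y)$ with $x>p$ are already stored. By Proposition 5.1, these values and the array $d$ satisfy (Q). By (1), one application of Proposition 5.2 gives all values $e(p,y)$ with $y\ge p+2$.

The total time is $O(n^2\log^2n)$, and the table and the back pointers take $O(n^2)$ space. Following the pointers recursively from $(0,n)$, as in the proof of Proposition 3.1, produces a Hamiltonian path from $1$ to $n$ of length $e(0,n)$. Corollary 3.1 gives both assertions. ∎

A single application of Proposition 5.2 already searches an exponential neighborhood, and reads only a small part of the matrix. The $2^{n-3}$ tours $\tau_h$ with $h\le1$ are those obtained from $\langle1,2,\dots,n,1\rangle$ by reversing disjoint, possibly adjacent, segments of $2,\dots,n-1$.

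**Corollary 5.1.** *For an RK-matrix, a shortest tour in this neighborhood can be found in $O(n\log^2n)$ time. Within the same time one can decide whether $\langle1,2,\dots,n,1\rangle$ is optimal among all tours.*

*Proof.* Apply Proposition 5.2 with $p=0$ and with $e$ replaced by $e_0(x,y)=\sum_{x<g<y}c_{g,g+1}$. This array satisfies (Q) with equality, and prefix sums give constant-time access to it. A sequence that ends in $n-1,n$ and has term set $Z$ has weight $\sum_gc_{g,g+1}+\psi(Z)$. By (4), this is $F(h)$ for the profile $h\le1$ with $Z_0(h)=Z$. This proves the first assertion.

If $\langle1,2,\dots,n,1\rangle$ is shortest in the neighborhood, then $\psi(Z)\ge0$ for all $Z$. By (4) and Proposition 3.2 it is then shortest among all tours. The converse is trivial. ∎

## 6 Conclusions.

Every polynomial case in the classification of [10] can now be solved in $O(n^2\log^2n)$ time. For the three pyramidal cases and for $\mathcal B=\mathcal C$, the bounds in Table 1 are tight.

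For RK-matrices our algorithm computes $\binom n2$ optimal path lengths, and for that task it is optimal up to the factor $\log^2n$. We have no superlinear lower bound for finding a single optimal tour. We leave open whether the logarithmic factors can be removed, and whether a single optimal tour can be found in subquadratic time.
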